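# A Short Proof That Prompt-Tuned Transformers Memorize Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Lin [2025] proved that a composition of three constant-size Transformers can memorize $n$ labeled sequences of length $N$, using prompts of length $\tilde O(\sqrt{nN})$ and $\tilde O(N\sqrt{nN})$ generation steps. Their proof builds two deep bit-extraction networks and runs them through a general emulation theorem. We give a direct proof that uses no outside result. The prompt holds a sorted dictionary in the digits of a few numbers. The Transformer turns its input into a single number, picks one part of the dictionary, and deletes leading digits until what remains falls below a threshold given by that number. It then prints the labels. The argument consists of three short lemmas and a five-line program. It also proves more: one Transformer without positional encoding suffices, and it needs only $\tilde O(\sqrt{nN}+N)$ steps.

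## 1 Introduction

In prompt tuning, the weights of a Transformer stay fixed and only a few vectors placed before the input are chosen [Lester et al., 2021]. A basic measure of its power is the number of such vectors needed to fit an arbitrary finite dataset exactly. The main theorem of Wang and Lin [2025, Theorem 3.1] says that, with autoregressive generation, roughly the square root of the number of labels is enough. This paper gives a simpler proof of that theorem.

**Networks or loops?** The original proof first solves the problem with deep ReLU networks and then asks the Transformer to emulate them. Generation, however, already repeats one fixed map, and a dictionary search needs no more than that. We therefore write the search directly as a loop.

**Tokens or sequences?** The original proof identifies each token together with its context and looks up $nN$ labels. Since the answer is generated one token at a time, it is enough to identify the sequence and retrieve its $N$ labels as one word. The identifier may then be about as long as that word, so it needs no compression.

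**Main Contributions**

- We prove the theorem of Wang and Lin in full and from the definitions. The proof uses no memorizing network, emulation theorem or token-level contextual mapping.
- We replace the extraction and matching of stored keys by one rule: *shift the digits until the number is small* (Lemma 3.3).
- The same proof gives a single Transformer, depending only on the token dimension, that works with any prompt length $M$ at least the vocabulary size and takes $\tilde O(nN/M+N)$ steps (Proposition 3.1).

### 1.1 Related Works

**Memorization by Networks and Transformers** Reading stored data from the digits of a real number is a classical device [Siegelmann and Sontag, 1995, Bartlett et al., 1998]. Park et al. [2021] combined it with a random projection to the line. Vardi et al. [2022] reached the square-root rate by sorting the projected points, cutting them into blocks and packing the keys and labels of each block into digits. We take this storage plan from them. Their decoder, like its recent extension by Yang and Yang [2026], reconstructs each key, tests it against the input and gates a separately extracted label. Lemma 3.3 replaces that decoder, and we have not seen its stopping rule elsewhere.

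Sequence identifiers appear in Kim et al. [2023] and Kajitsuka and Sato [2025], building on the contextual mappings of Yun et al. [2020]. Ours projects the tokens and then sorts them, an idea present in Kim et al. [2023] and in the multiset embeddings of Balan et al. [2022].

**Prompts and Programs** The only earlier proof of the theorem that we know is that of Wang and Lin [2025]. It joins the construction of Kajitsuka and Sato [2025] to the emulation theorem of Nakada et al. [2025], from which the model also comes. General simulations by Transformers with continuous feedback are known for other attention models [Li et al., 2026, Yin and Gao, 2026], but we need much less.

Our small programming language is modeled on RASP [Weiss et al., 2021], where ranks are also computed by counting. Recovering a quantity by summing its past increments follows the treatment of the head position in Pérez et al. [2021]. A large scale stored in the tokens is used by Nakada et al. [2025], and writing a threshold as a difference of two ReLUs is standard.

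## 2 Preliminaries

We work in the model of Wang and Lin [2025, Section 2]. Write $[n]=\{1,\dots,n\}$ and $\sigma(z)=\max\{z,0\}$, applied entrywise.

### 2.1 Transformers

Tokens are the columns of a matrix $\boldsymbol Z$ with $D_{in}$ rows. The self-attention and feed-forward layers are

$$
\mathcal F_{SA}(\boldsymbol Z)=\boldsymbol Z+\sum_{i=1}^{H}\boldsymbol W_V^{(i)}\boldsymbol Z\,\sigma\big[(\boldsymbol W_K^{(i)}\boldsymbol Z)^\top(\boldsymbol W_Q^{(i)}\boldsymbol Z)\big],\qquad
\mathcal F_{FF}(\boldsymbol Z)=\boldsymbol Z+\boldsymbol W_2\,\sigma(\boldsymbol W_1\boldsymbol Z).
\tag{2.1}
$$

The attention matrices are square, and $\boldsymbol W_1$ has $D_{hid}$ rows. The class $\mathcal T(D_{in},D_{out},D_{hid},H,L)$ consists of the maps $\boldsymbol T=\mathcal E_{out}\circ\boldsymbol g\circ\mathcal E_{in}$. Here $\boldsymbol g$ is a composition of $L$ layers $\mathcal F_{FF}\circ\mathcal F_{SA}$, the embedding $\mathcal E_{in}$ applies one affine map to every token, and $\mathcal E_{out}$ keeps the first $D_{out}$ coordinates.

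### 2.2 Autoregressive Generation with a Prompt

A prompt is a matrix $\boldsymbol P\in\mathbb R^{D_{in}\times M}$. On input $\boldsymbol X\in\mathbb R^{d\times N}$, generation starts from $\boldsymbol Z=[\boldsymbol P,\mathcal E_{in}(\boldsymbol X)]$. Each step appends the last column of $\boldsymbol g(\boldsymbol Z)$ to $\boldsymbol Z$. Applying $\mathcal E_{out}$ to the tokens appended in steps $K_1,\dots,K_2$ gives $\hat{\boldsymbol T}_{\boldsymbol P,K_1,K_2}(\boldsymbol X)$. The choice $K_1=K_2=0$ means one forward pass, read at the data positions.

## 3 Prompt Tuning Transformers for Data Memorization

**Assumption 3.1.** The pairs $(\boldsymbol X^{(i)},\boldsymbol y^{(i)})\in[0,1]^{d\times N}\times[C]^{1\times N}$, $i\in[n]$, satisfy the following for some $0<\delta\le1$.

1. Any two tokens in the dataset are equal or at Euclidean distance at least $\delta$.
2. For $i\ne j$, the matrix $\boldsymbol X^{(i)}$ is not a column permutation of $\boldsymbol X^{(j)}$.

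Wang and Lin also assume a norm bound and that equal tokens within a sequence have equal labels. We need neither. As in their paper, $d$ and $C$ are constants, and $\tilde O$ hides logarithmic factors in $n$, $N$ and $1/\delta$.

**Proposition 3.1.** *For every $d$ there is a Transformer $\boldsymbol T\in\mathcal T(D,1,2D,2,L)$, with $D=O(d)$ and $L$ an absolute constant, that has the following property. For every dataset satisfying Assumption 3.1 and every integer $M\ge C$, there are a prompt $\boldsymbol P$ of length $M$ and integers*

$$
1\le K_1\le K_2=O\Big(\Big\lceil\frac nM\Big\rceil N\log\frac{2dnN}{\delta}\Big)
$$

*such that $\hat{\boldsymbol T}_{\boldsymbol P,K_1,K_2}(\boldsymbol X^{(i)})=\boldsymbol y^{(i)}$ for all $i\in[n]$.*

All proofs are in Appendix B. The proposition rests on three lemmas. The first lets us describe a Transformer by a short program.

**Definition 3.1** (Program). A *row* is a real function on the positions of the current sequence, and a *scalar* is a constant row. A program has three parts.

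- Its *tables* are rows that vanish at generated positions. They are the indicator $e$ of the first position, the indicator $f$ of the data positions, the coordinates $x_1,\dots,x_d$ of the data tokens (zero elsewhere), and a fixed number of *prompt tables* supported on the prompt positions.
- Its *variables* are scalars carried from one step to the next.
- Its *body* is a fixed list of operations on the constant $1$, the tables, the variables and earlier results. It runs once per step and names one scalar as the output and one as the new value of each variable.

The allowed operations are linear combinations with fixed coefficients, *products* $\sum_{j\le k}\alpha_jc_j$ of scalars $\alpha_j$ with rows $c_j$ for $k\le d$, and *threshold sums*

$$
[a:b\le c](p)=\sum_{q:\ b(q)\le c(p)}a(q).
$$

A threshold sum is a scalar whenever $c$ is. For scalars $\beta$ and $\gamma$, the truth value of $\beta\le\gamma$ is $[e:\beta\le\gamma]$. Programs may therefore contain conditions: "$\chi$ or $\chi'$" is $\chi+\chi'-\chi\chi'$, and "if $\chi$, set $\alpha\leftarrow\beta$" is $\alpha\leftarrow\alpha+\chi(\beta-\alpha)$.

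**Lemma 3.1** (Running a program). *For every program there is a Transformer in $\mathcal T(D,1,2D,2,L)$ with the following property. Fix $M,K\ge1$, the contents of the prompt tables, the initial values of the variables and a finite set of inputs. Then there is a prompt $\boldsymbol P$ of length $M$ such that, on each of these inputs, $\hat{\boldsymbol T}_{\boldsymbol P,1,K}$ lists the first $K$ outputs of the program. Here $D$ is linear in the total number of tables, variables and operations, and $L$ is at most one more than the number of operations.*

The second lemma turns a sequence into one number. Given $\boldsymbol v\in\mathbb R^d$ and $R\ge2$, define the *values*, *ranks*, partial sums and *identifier* of $\boldsymbol X$ by

$$
u_k=2+\boldsymbol v^\top\boldsymbol X_{:,k},\qquad
\rho_k=\#\{l:u_l\le u_k\},\qquad
z_t=\sum_{k:\ \rho_k\le t}u_k,\qquad
s(\boldsymbol X)=\sum_{t=1}^Nz_tR^{N-t}.
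\tag{3.1}
$$

**Lemma 3.2** (Identifiers). *Under Assumption 3.1 there are $\boldsymbol v$ and $R\ge2$, with $\log R=O(\log(2dnN/\delta))$, such that the $n$ numbers $s(\boldsymbol X^{(i)})$ lie in $[2,R^N]$ and are pairwise at least $2$ apart.*

The third lemma performs the search. Put $Q=C+1$, so that labels are *nonzero* digits in base $Q$. Fix an integer $\ell\ge1$, and put $\varepsilon=Q^{-2\ell}$ and $w=2\ell+N$.

The *record* of an identifier $s\in[2,Q^\ell]$ is the integer $\lfloor s\rfloor-1$, padded with leading zeros to $2\ell$ digits, followed by its $N$ labels. The *tape* of a list of records is the number in $[0,1)$ whose base-$Q$ expansion is their concatenation. The shift $S(\tau)=Q\tau-\lfloor Q\tau\rfloor$ deletes the first digit.

**Lemma 3.3** (Shift until small). *Let $s_1>\dots>s_B$ lie in $[2,Q^\ell]$ and be pairwise at least $2$ apart. Let $\tau$ be the tape of their records, in this order. For each $i$, the least $k\ge0$ with $S^k(\tau)<\varepsilon s_i$ is $(i-1)w$. That is, the shifting stops exactly at the start of record $i$.*

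For example, take $Q=10$ and $\ell=N=2$. The identifiers $71.5$ and $40.2$, with labels $(3,1)$ and $(2,9)$, give the tape $0.0070\,31\,0039\,29$. Its first shift below $0.00402$ is $0.0039\,29$.

The Transformer of Proposition 3.1 runs the following body. Its prompt tables are $h,\kappa,\theta,\Delta$. The variables $t,s,\tau$ start at zero, and the variables $v_1,\dots,v_d,R,Q,\varepsilon,N,t_0$ never change.

$$
\begin{array}{ll}
1.&t\leftarrow t+1\\[2pt]
2.&y\leftarrow[h:\kappa\le Q\tau],\quad\text{output }y\\[2pt]
3.&\text{if }\varepsilon s\le\tau\text{ or }t_0\le t:\quad\tau\leftarrow Q\tau-y\\[2pt]
4.&u\leftarrow2f+\sum_jv_jx_j,\quad\rho\leftarrow[f:u\le u]\\[2pt]
5.&\text{if }t\le N:\quad s\leftarrow Rs+[u:\rho\le t],\quad\text{then }\tau\leftarrow[\Delta:\theta\le s]
\end{array}
\tag{3.2}
$$

During the first $N$ steps, lines 4 and 5 compute the identifier and load the tape containing its record. Lines 2 and 3 then shift to that record, wait until time $t_0$, and print it. Taking $M$ near $\sqrt{nN}$ gives the theorem.

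**Theorem 3.1** (Wang and Lin, 2025). *Fix $n$ and $d$. There are three Transformers $\boldsymbol T^{(j)}\in\mathcal T(D_{in}^{(j)},D_{out}^{(j)},D_{hid}^{(j)},H^{(j)},L^{(j)})$ with the following property. Every dataset satisfying Assumption 3.1 admits prompts $\boldsymbol P^{(j)}$ of lengths $M^{(j)}$ and integers $K_1^{(j)},K_2^{(j)}\ge0$ such that*

$$
\hat{\boldsymbol T}^{(3)}_{\boldsymbol P^{(3)},K_1^{(3)},K_2^{(3)}}\circ
\hat{\boldsymbol T}^{(2)}_{\boldsymbol P^{(2)},K_1^{(2)},K_2^{(2)}}\circ
\hat{\boldsymbol T}^{(1)}_{\boldsymbol P^{(1)},K_1^{(1)},K_2^{(1)}}(\boldsymbol X^{(i)})=\boldsymbol y^{(i)}
\qquad\text{for all }i\in[n].
$$

*The sizes satisfy $D_{in}^{(j)}=O(d)$, $D_{hid}^{(j)}=O(D_{in}^{(j)})$ and $D_{out}^{(j)},H^{(j)},L^{(j)}=O(1)$. Moreover, $M^{(j)}=\tilde O(\sqrt{nN})$ and $K_1^{(j)},K_2^{(j)}=\tilde O(N\sqrt{nN})$.*

The table compares the two proofs. Everything in its last column is proved below.

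| Task | Wang and Lin [2025] | This paper |
|---|---|---|
| Run the computation | Cited emulation of arbitrary deep networks, with positional encoding | Two heads per operation of one fixed loop |
| Identify the sequence | A distinguishing set of tokens, projection and rounding of count vectors, and a cited memorizing network | One union bound and formula (3.1) |
| Retrieve the labels | Token identifiers and a second cited memorizing network | Shift until small, then print |

**Remark 3.1.** By Proposition 3.1, a prompt of length $\max\{C,\lceil\sqrt{n/N}\rceil\}$ already meets the step bound of Theorem 3.1. For $N=1$, taking $M$ near $\sqrt n$ or $n$ recovers Proposition 3.1 and Corollary 3.1 of Wang and Lin. In the second case the embedding size drops from $O(n)$ to $O(d)$.

## 4 Conclusion

The square-root bound comes from splitting a dictionary of $\tilde O(nN)$ digits among $M$ prompt tokens and reading one of them at one digit per step. With decreasing keys and leading zeros, a single comparison tells the Transformer where to stop.

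**Limitations:** Like the original theorem, our result concerns unmasked ReLU attention in exact real arithmetic, with no bound on the size or precision of prompt entries. Our prompts have at least $C$ tokens. This costs nothing in the theorem, where $C$ is constant, but the original construction depends only logarithmically on $C$.

# Appendix

## A Construction of Prompts

We specify the constants and prompt tables of program (3.2) for a given dataset and a given $M\ge C$.

Take $\boldsymbol v$ and $R$ from Lemma 3.2. Number the sequences so that their identifiers $s_i=s(\boldsymbol X^{(i)})$ decrease. Set

$$
Q=C+1,\quad\ell=\lceil N\log_2R\rceil,\quad\varepsilon=Q^{-2\ell},\quad w=2\ell+N,\quad B=\lceil n/M\rceil,\quad t_0=N+(B-1)w+1.
$$

Every $s_i$ then lies in $[2,Q^\ell]$. Cut the list into $m\le M$ consecutive nonempty blocks of at most $B$ sequences. Let $\tau_b$ be the tape of block $b$, and let $\tau_{m+1}=0$. The prompt tables are

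$$
\begin{aligned}
&\theta(b)=\text{the least identifier in block }b,&&\Delta(b)=\tau_b-\tau_{b+1}&&\text{for }b\in[m],\\
&\kappa(c)=c,&&h(c)=1&&\text{for }c\in[C],
\end{aligned}
$$

and all their other entries are zero.

If $s_i$ is in block $b$, then for $b'\in[m]$ we have $\theta(b')\le s_i$ exactly when $b'\ge b$. The first sum below therefore telescopes, and the second counts the positive integers up to $Q\tau$:

$$
[\Delta:\theta\le s_i]=\tau_b,\qquad\qquad[h:\kappa\le Q\tau]=\lfloor Q\tau\rfloor\quad\text{for }0\le\tau<1.
\tag{A.1}
$$

## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

**Step 1: Layout.** Add a variable $\Lambda$ that the body neither reads nor changes. Give the token matrix an output row, placed first, then a row of ones and one row for each table and variable. Also give it a scratch row for each variable and operation. We maintain the following invariant before every step:

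> The row of ones and the tables are in place, the scratch rows are zero, and the row of each variable *sums* to its current value.

To start, put the prompt tables and $e$ in the prompt, and put the initial values of the variables in its first token. The embedding copies each data token to the coordinates $x_1,\dots,x_d$ and sets $f=1$. Every token has a $1$ in the row of ones, and all remaining entries are zero. This embedding is affine.

**Step 2: Operations.** By (2.1), one head can add to a scratch row the function

$$
p\longmapsto\sum_qa(q)\,\sigma\Big(\sum_{j\le D}b_j(q)\,c_j(p)\Big),
$$

where $a,b_j,c_j$ are any fixed linear combinations of existing rows. Linear combinations thus need no layer of their own.

In the first layer, a head with all scores equal to $1$ sums each variable's row into that variable's scratch row. Every variable is now available as a scalar. Each product or threshold sum then takes one layer with two heads:

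$$
\sum_j\alpha_jc_j(p)=\sum_qe(q)\Big[\sigma\Big(\sum_j\alpha_jc_j(p)\Big)-\sigma\Big(-\sum_j\alpha_jc_j(p)\Big)\Big],
$$

$$
[a:b\le c](p)=\sum_qa(q)\Big[\sigma\big(\Lambda c(p)-b(q)\Lambda+1\big)-\sigma\big(\Lambda c(p)-b(q)\Lambda\big)\Big].
$$

These scores have the required form because a scalar can be read at either $p$ or $q$.

The first identity always holds. The second holds if $\Lambda>0$ and no difference $b(q)-c(p)$ lies in $(0,1/\Lambda)$. Running the program for $K$ steps on the given inputs produces finitely many such differences, none of which depends on $\Lambda$. Choose $\Lambda$ large enough for all of them.

**Step 3: The next token.** Set all feed-forward weights to zero except in the last layer. That layer can apply any linear map $\boldsymbol A$ with $2D$ hidden units, since

$$
\boldsymbol z+\sigma(\boldsymbol A\boldsymbol z-\boldsymbol z)-\sigma(\boldsymbol z-\boldsymbol A\boldsymbol z)=\boldsymbol A\boldsymbol z.
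$$

Let it write the output in the first coordinate, keep the constant $1$, and clear the table and scratch coordinates. In each variable's coordinate, let it write the new value minus the old value. Appending this token restores the invariant, so the lemma follows by induction on the steps. $\square$

### B.2 Proof of Lemma 3.2

**Step 1: Separating tokens.** Draw $\boldsymbol v$ uniformly from $[0,V]^d$, where $V=2d(nN)^2/\delta$. Two distinct tokens differ by at least $\delta/d$ in some coordinate. Conditioning on the other coordinates of $\boldsymbol v$ shows that their values are less than $2$ apart with probability at most $4d/(\delta V)=2/(nN)^2$. There are fewer than $(nN)^2/2$ pairs, so for some $\boldsymbol v$ distinct tokens always have values at least $2$ apart.

Fix this $\boldsymbol v$ and put $R=1+N(2+dV)$, which has the stated size. All values lie in $[2,2+dV]$. Hence $0\le z_t\le R-1$ and $z_N\ge2$, which gives $2\le s(\boldsymbol X^{(i)})<R^N$.

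**Step 2: Separating sequences.** Within one sequence, two tokens have the same rank exactly when they have the same value. Let $c_t$ be the value of rank $t$, or $0$ if that rank does not occur. Put

$$
m_t=t-\max\big(\{0\}\cup\{j<t:c_j\ne0\}\big)\ge1.
$$

This number depends only on $c_1,\dots,c_{t-1}$. By the definition of rank, a nonzero $c_t$ occurs exactly $m_t$ times. So the list $(c_t)$ determines the sequence up to permutation, and $z_t=\sum_{j\le t}m_jc_j$.

Now take two different sequences of the dataset, marking the second with primes. By Assumption 3.1 there is a first $t$ with $c_t\ne c_t'$. Then $z_j=z_j'$ for $j<t$, and $|z_t-z_t'|=m_t|c_t-c_t'|\ge2$. Therefore

$$
|s-s'|\ge2R^{N-t}-(R-1)\sum_{j=t+1}^NR^{N-j}=R^{N-t}+1\ge2.\qquad\square
$$

### B.3 Proof of Lemma 3.3

Write $a_j=\lfloor s_j\rfloor-1$. At the start of record $j$, the shifted tape lies in $[\varepsilon a_j,\varepsilon(a_j+1))$. For $j=i$, it is therefore below $\varepsilon s_i$.

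It remains to rule out an earlier stop. Let $j<i$, and suppose that $k$ digits of record $j$ have been deleted, where $0\le k<w$.

- If $k\le\ell$, the deleted digits are zeros, because $a_j<Q^\ell$. Deleting a leading zero cannot decrease the number. It is thus at least $\varepsilon a_j>\varepsilon(s_j-2)\ge\varepsilon s_i$.
- If $k>\ell$, one of the next $\ell$ digits is a label, and labels are nonzero. The number is thus at least $Q^{-\ell}\ge\varepsilon s_i$. $\square$

### B.4 Proof of Proposition 3.1

Program (3.2) depends only on $d$. It has $O(d)$ tables and variables, and its number of operations is an absolute constant. By Lemma 3.1, it suffices to check its outputs with the choices of Appendix A. Let the input be $\boldsymbol X^{(i)}$, belonging to block $b$.

**Steps $1$ to $N$: Identify.** At the data positions, line 4 gives the values and ranks of (3.1). Elsewhere $u=0$, so $[u:\rho\le t]=z_t$. Line 5 evaluates $\sum_tz_tR^{N-t}$ by Horner's rule and overwrites whatever line 3 did to $\tau$. After step $N$ we have $s=s_i$ and, by (A.1), $\tau=\tau_b$. Line 5 has no effect afterwards.

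**Steps $N+1$ to $t_0-1$: Search.** By (A.1), each of these steps replaces $\tau$ by $S(\tau)$ if $\tau\ge\varepsilon s_i$, and leaves it unchanged otherwise. There are $(B-1)w$ such steps. By Lemma 3.3, the tape reaches the start of the record of $s_i$ within these steps and stays there.

**Steps from $t_0$ on: Print.** Each step outputs the first digit of $\tau$ and deletes it. The labels follow the first $2\ell$ digits of the record. They therefore appear in steps

$$
K_1=t_0+2\ell,\quad\dots,\quad K_2=t_0+w-1=N+Bw,
$$

which do not depend on $i$. Finally, $B=\lceil n/M\rceil$ and $w=O(N\log(2dnN/\delta))$. $\square$

### B.5 Proof of Theorem 3.1

Let $\boldsymbol T^{(1)}$ be the Transformer of Proposition 3.1, and take $M^{(1)}=\max\{C,\lceil\sqrt{nN}\rceil\}$. It outputs $\boldsymbol y^{(i)}$ on input $\boldsymbol X^{(i)}$. Since $\lceil n/M^{(1)}\rceil N\le\sqrt{nN}+N$, it takes $\tilde O(\sqrt{nN}+N)$ steps, which is within $\tilde O(N\sqrt{nN})$.

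Let $\boldsymbol T^{(2)},\boldsymbol T^{(3)}\in\mathcal T(1,1,1,1,1)$ have identity embeddings and zero weights. With empty prompts and $K_1=K_2=0$, both act as the identity. $\square$
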